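# Duality to all orders at the freezing transition of log-correlated Gaussian fields in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs measure of a Gaussian potential on a bounded domain of $\mathbb R^d$ with covariance $-2d\log|x-y|$ plus a Hölder term, in a Hölder background that may carry non-binding logarithmic charges. The few exactly solved models of this kind are invariant under $\beta\to1/\beta$, and the freezing-duality conjecture rests on that observation. We show that the duality does not depend on solvability. For every such model and $\beta\le 1$ close to $1$, the joint law of a Gibbs sample and of the shifted, Gumbel-convolved free energy is a $C^\infty$ function of $Q=\beta+1/\beta$, up to and including $Q=2$. Its Taylor series at $\beta=1$ is therefore self-dual, and any analytic continuation through $\beta=1$ is exactly self-dual. For the standard field on the circle, with any real-analytic background and observable, we prove that the continuation exists. In general we do not. For smooth covariance remainders, and with the usual Poisson–Dirichlet description of the frozen phase, we also find how replica correlations pass through the transition. Duality implies freezing for one and two replicas, and we give a counterexample with three.

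## 1 Introduction

A particle in a log-correlated Gaussian potential undergoes a freezing transition [2], at an inverse temperature which we normalize to $\beta=1$. On the circle [3] and on the interval [4] the high-temperature phase can be solved with Selberg integrals, and the resulting formulae are unchanged when $\beta$ is replaced by $1/\beta$. This led to the *freezing-duality conjecture* (FDC) [4]: a quantity with this symmetry keeps its critical value for all $\beta>1$.

Fyodorov and Le Doussal [1] found the same symmetry in all moments of the position of the particle, and used it to predict the moments of the position of the minimum. For example, on $[0,1]$ with edge charges $\bar a,\bar b$, their first moment is
$$\frac{Q+\bar a}{2Q+\bar a+\bar b},\qquad Q=\beta+\frac1\beta .$$
They pointed out that the role of duality had no rigorous justification, and that its relation to the duality of Liouville theory [5] was unclear.

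Freezing has been proved without reference to duality [6]. Several exact formulae are now theorems [7–10], and duality can be read off from them. For branching Brownian motion it follows from the travelling wave equation, whose velocity is $Q$ [11]. For Euclidean fields, however, it has remained an observation about solved models [12, 13].

To our knowledge, only the leading behaviour as $\beta\uparrow1$ is known for a general field: the chaos measure divided by $1-\beta$ converges to the critical chaos [14–16]. Chen and Pain recently found the next-order fluctuation for branching Brownian motion [17]. Jego constructed derivatives in $\beta$ of all orders, but strictly inside the subcritical phase [18].

The goal of this paper is to prove duality, to all orders at $\beta=1$, for general fields and backgrounds in every dimension. The proof uses neither conformal symmetry nor an exact formula. We then ask which self-dual quantities actually freeze.

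## 2 Models, method and main results

### 2.1 Log-correlated fields with a background potential

Let $D\subset\mathbb R^d$ be bounded, open and nonempty, and put $D_r=\{x\in D:\operatorname{dist}(x,D^c)>r\}$. Let $X$ be a centred Gaussian field on $D$ with covariance
$$\mathbb E X(x)X(y)=-2d\log|x-y|+g(x,y).$$
For $0<\beta<1$ and mollifications $X_\epsilon$ of $X$, define
$$\mu_\beta(dx)=e^{\beta^2g(x,x)/2}\lim_{\epsilon\to0}e^{\beta X_\epsilon(x)-\frac{\beta^2}2\mathbb EX_\epsilon(x)^2}dx,\qquad Z_\beta(f)=\int_De^{\beta f}d\mu_\beta .$$
The limit is Gaussian multiplicative chaos [19, 20]. The prefactor makes $\mu_\beta$ a constant multiple of $\lim\epsilon^{d\beta^2}e^{\beta X_\epsilon}dx$. Thus $Z_\beta(f)$ is the partition function of the potential $-X-f$ with a uniform cutoff. We write $\langle\cdot\rangle_\beta$ for averages under the Gibbs measure $e^{\beta f}\mu_\beta/Z_\beta(f)$.

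Call a function on $D$ *tame* if there are $\alpha\in(0,1]$ and $C$ such that, for $r\le1/2$, its restriction to $D_r$ is bounded by $C\log(1/r)$ and has $\alpha$-Hölder constant at most $r^{-C}$. For functions on $D^2$, use $D_r^2$.

The model $(D,g,f)$ is *admissible* if $g$ and $f$ are tame and there are $q\in(0,1]$ and $c,C>0$ such that
$$\mathbb E\Big(\int_{D\setminus D_r}e^{\beta f}d\mu_\beta\Big)^q\le Cr^c \tag{1}$$
for $r\le1/2$ and all $\beta<1$ close to $1$. This condition says that the particle is not bound to $\partial D$. The following models are admissible (see Appendix B).

* Lipschitz domains, with $g$ and $f$ Hölder up to the boundary.
* The same with finitely many charges $\bar a_i\log|x-x_i|$ added to $f$, where $\bar a_i>-2d$. Interior points $x_i$ are removed from $D$. This includes the interval model of [1] with an arbitrary additional Hölder potential.
* The *circle*: $D=(0,2\pi)$, covariance $-2\log|e^{ix}-e^{iy}|$, and $f$ Hölder.

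### 2.2 Duality

Whenever $Q>2$ is used as a variable, $\beta$ denotes the root of $\beta+1/\beta=Q$ in $(0,1)$.

**Theorem 1.** *For each $d\ge1$ there is a function $\Lambda(\beta)>0$, with $(1-\beta)\Lambda(\beta)$ tending to a positive limit as $\beta\uparrow1$, that has the following property. Let $(D,g,f)$ be admissible, let $f_1,\dots,f_m$ be tame, and put $f_\xi=f+\sum\xi_if_i$. Then, for some $b>0$,*
$$\Phi(Q,\xi,v)=\mathbb E\exp\big(-e^{\beta v}\Lambda(\beta)Z_\beta(f_\xi)\big)$$
*extends to a $C^\infty$ function on $[2,2+b]\times[-b,b]^m\times\mathbb R$.*

*There is $c>0$ such that $1-\Phi$ and its derivatives are $O(e^{-c|v|})$ as $v\to-\infty$, and $\Phi$ and its derivatives are $O(e^{-cv^{3/2}})$ as $v\to+\infty$, uniformly in $(Q,\xi)$.*

*For $d=1$ one may take $\Lambda(\beta)=\Gamma(1-\beta^2)/2\pi$.*

The point is smoothness at $Q=2$. Since $Q=2\cosh\log\beta$, a generic smooth function of $\beta$ has an expansion in powers of $\sqrt{Q-2}$. Theorem 1 says that **all odd derivatives with respect to $\log\beta$ vanish at $\beta=1$**. Suppose a quantity $S(\beta)$ with this property continues analytically through $\beta=1$. Then $S(\beta)-S(1/\beta)$ has zero Taylor series, so it vanishes identically.

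To read Theorem 1 as a statement about positions, sample $x_\beta$ from the Gibbs measure. With $\mathbf e$ an independent unit exponential variable, set
$$v_\beta=-\beta^{-1}\log\big(\Lambda Z_\beta(f)\big)+\beta^{-1}\log\mathbf e .$$
This is the Gumbel-convolved free energy, and $\mathbb P(v_\beta>v)=\Phi(Q,0,v)$. Taking $f_1=O$ bounded and Hölder gives $\mathbb E[O(x_\beta);v_\beta\in dv]=-\partial_{\xi_1}\Phi(Q,0,v)\,dv$. In particular
$$\mathbb E\big[O(x_\beta)e^{sv_\beta}\big]=\Gamma(1+s/\beta)\,\mathbb E\big[\langle O\rangle_\beta\,(\Lambda Z_\beta(f))^{-s/\beta}\big] \tag{2}$$
is a smooth function of $Q\in[2,2+b]$ for all $s\ge0$, and for small negative $s$. These are the replica moments of [1], at replica number $-s/\beta$.

Joint smoothness in $\xi$ also covers backgrounds that depend on $Q$. One example is the background $\frac Q2\log(1-x^2)$ of the Gaussian model that [1] associates with the GUE.

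On the circle the continuation does exist.

**Theorem 2.** *On the circle, let $f$ and $O$ be real-analytic and periodic, let $s\ge0$, and take $\Lambda=\Gamma(1-\beta^2)/2\pi$. Then (2) extends from $\beta\in(0,1)$ to a real-analytic function on $(0,\infty)$ that is invariant under $\beta\to1/\beta$.*

### 2.3 Which quantities freeze

Assume here that $g$ is smooth on $D^2$. Define $\langle\cdot\rangle_1$ using the critical chaos $\mu_1=\lim_{\beta\uparrow1}\mu_\beta/(1-\beta)$.

For $T=1/\beta<1$ we take as our definition the standard frozen Gibbs measure $\sum_iw_i\delta_{x_i}$. The $x_i$ are independent samples from the critical Gibbs measure, and $(w_i)$ is an independent Poisson–Dirichlet sequence of parameter $T$. For the fields treated in [6], this is known to be the limit of the cutoff Gibbs measures.

An *$n$-replica observable* $\mathcal O$ is a linear combination, with constant coefficients, of products $\langle O_1\rangle_\beta\cdots\langle O_j\rangle_\beta$. Here $j\le n$, and the $O_i$ are bounded, Hölder and independent of $\beta$.

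**Theorem 3.** *Let the model be admissible with $g$ smooth, and let $\mathcal O$ be an $n$-replica observable.*

*(i) There are smooth functions $S_0,\dots,S_{n-1}$ on an interval $[2,2+b]$ such that*
$$\mathbb E\,\mathcal O=\sum_{j<n}T^jS_j(Q)\quad(\beta\le1,\ Q\le 2+b),\qquad \mathbb E\,\mathcal O=\sum_{j<n}T^jS_j(2)\quad(\beta\ge1).$$
*In particular $\mathbb E\,\mathcal O$ is $C^1$ across the transition.*

*(ii) For $n\le2$, $\mathbb E\,\mathcal O$ is constant on $\beta\ge1$ if and only if its left derivative at $\beta=1$ vanishes. Hence duality implies freezing.*

*(iii) For $n=3$ duality does not imply freezing. On the circle with $f=0$,*
$$\mathbb E\Big[\langle e^{2ix}\rangle_\beta\big(\langle e^{-2ix}\rangle_\beta-\langle e^{-ix}\rangle_\beta^2\big)\Big]=\begin{cases}1/(2Q^2+1),&\beta\le1,\\ T(2-T)/9,&\beta\ge1.\end{cases}$$

The general rule is thus to freeze $Q$ and keep the explicit powers of $T$. For two replicas it agrees with the Edwards–Anderson parameter predicted for the circle in [21].

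### 2.4 Method

We reveal the field scale by scale, and stop at each point when the field falls a distance $K$ below the line of critical slope. We show that, up to an error $e^{-cK}$, all finer scales can be replaced by one function $\omega$ of the stopped height, which solves
$$\omega''-Q\omega'+\omega=0. \tag{3}$$

The solutions of (3) are spanned by $e^{\beta h}$ and $e^{h/\beta}$. We never compute the two coefficients. Instead we fix $\omega$ by one normalization condition imposed at two depths. These conditions involve only $Q$, and they can be solved holomorphically for $|Q-2|<3K^{-10}$. An exponentially small error on a polynomially small disc gives smoothness.

Several ingredients are borrowed. Stopping lines were used for travelling waves by Neveu [22]. The dual exponential $e^{h/\beta}$ appears in Liouville theory [5], and in tail expansions of the chaos obtained by rooting the measure [10, 23]. The reduction to a scale-invariant field is in the spirit of [16, 24]. The main work is to make the stopping argument exponentially accurate for a field that has no branching property.

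## 3 Calculations on a stopping line

### 3.1 The reference field

Fix a smooth, radial, nonnegative, positive definite function $k$, supported in the unit ball, with $k(0)=1$. Let $W_t(x)$ be the centred Gaussian field with
$$\mathbb EW_t(x)W_s(y)=C_{t\wedge s}(x-y),\qquad C_t(x)=2\int_0^tk(e^{u/d}x)\,du,$$
and let $\mathcal F_t$ be its filtration. Each $t\mapsto W_t(x)$ is a Brownian motion of variance $2t$. Restrictions of $W$ to sets at distance at least $1$ are independent. Moreover
$$C_\infty(x)=-2d\log|x|+g_0(x),\qquad 0\le C_t(x)\le C_\infty(x)\le 2d\log_+(1/|x|),$$
with $g_0$ Lipschitz. Let $M_\beta=\lim_te^{\beta W_t-\beta^2t}dx$ and $\square=(0,1)^d$.

We use one result about the critical point. As $\beta\uparrow1$, $M_\beta(\square)/(1-\beta)$ converges in probability to a finite, almost surely positive variable ([15, Theorem 3.1], [16, Theorem 1.9], [25]). Define
$$F(Q;A,\varphi)=\mathbb E\exp\Big(-\lambda\int_Ae^{\beta\varphi}dM_\beta\Big),$$
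where $\lambda=\lambda(\beta)$ is chosen so that $F(Q;\square,0)=\frac12$. Then $(1-\beta)\lambda$ has a positive limit. Also, there are $b_0\in(0,\frac14)$ and $c_0>0$ such that
$$\lambda\le C(Q-2)^{-1/2},\qquad F(Q;\square,1)\le\tfrac12-c_0\qquad(2<Q\le2+2b_0). \tag{4}$$

**Rooting.** Let $\mathbb P^x$ be the law of $W_t(\cdot)+\beta C_t(\cdot-x)$. Its density on $\mathcal F_t$ is $e^{\beta W_t(x)-\beta^2t}$, and for $H\ge0$ one has [20]
$$\mathbb E\int H(x,W)M_\beta(dx)=\int\mathbb E^xH(x,W)\,dx. \tag{5}$$
Under $\mathbb P^0$ the chaos is locally finite, has no atom at $0$, and satisfies
$$\mathbb E^0M_\beta(dz)=e^{\beta^2C_\infty(z)}dz\le\max(1,|z|^{-2d})\,dz. \tag{6}$$

**Rescaling.** Given a finite stopping time $\sigma$ and a point $x$, write
$$y=x+e^{-\sigma/d}z,\qquad \hat W_t(z)=W_{\sigma+t}(y)-W_\sigma(y).$$
Given $\mathcal F_\sigma$, the field $\hat W$ has law $\mathbb P$ under $\mathbb P$, and law $\mathbb P^0$ under $\mathbb P^x$. Let $\hat M_\beta$ be its chaos. Since $\beta Q=1+\beta^2$,
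$$M_\beta(dy)=e^{\beta(W_\sigma(y)-Q\sigma)}\hat M_\beta(dz). \tag{7}$$

**Parameters.** Fix $\alpha\in(0,1]$. For a large integer $K$ put
$$\varepsilon=\frac{\alpha}{100d},\quad\delta=e^{-K/(10d)},\quad I_K=\big[2+\tfrac12K^{-10},\,2+2K^{-10}\big],\quad J_K=\big[-\tfrac54K,-\tfrac34K\big].$$
For $Q\in I_K$ we have $1-\beta\asymp K^{-5}$ and $\lambda\le CK^5$. Constants in this section depend only on $d$, $k$ and $\alpha$.

A pair $(A,\varphi)$ is *$K$-regular* if:

* $A$ is a union of at most $e^{\varepsilon K}$ open unit lattice cubes;
* $\varphi$ is real and $|\varphi|\le\varepsilon K$;
* on each cube, $\varphi$ has $\alpha$-Hölder constant at most $e^{\varepsilon K}$.

**Elementary estimates.** Given $x$, let $\mathcal G_t\in\mathcal F_t$ be the event that
$$|\nabla W_s(y)|\le\tfrac K{100}e^{s/d}\quad\text{whenever }s\le t\text{ and }|y-x|\le2e^{-s/d}.$$
Appendix A shows that, for $A$ as above,
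$$\mathbb P^x(\mathcal G_t^c)\le C(1+t)e^{-cK^2},\qquad \mathbb P\Big(\sup_{x\in A,\,t\le K^4}(W_t(x)-2t)\ge K\Big)\le e^{-K/2}. \tag{8}$$

A Brownian motion of variance $2t$, with any constant drift, stays in an interval of length $3K$ for a time $K^4$ with probability at most $e^{-cK^2}$. This follows by considering its increments over times $K^2$.

Finally, we use repeatedly that
$$|e^{-a}-e^{-a'}|\le|a-a'|\quad(a,a'\ge0),\qquad|e^{-a}-e^{-a(1+\theta)}|\le C|\theta|\quad\big(|\arg a|\le1,\ |\theta|\le\tfrac1{10}\big). \tag{9}$$

### 3.2 The profile

Let $B_r$ be the ball of radius $r$ about $0$. Define
$$\rho(h)=\mathbb E^0\exp\big(-\lambda e^{\beta h}M_\beta(B_1)\big)\in(0,1],\qquad\omega_0(h)=\int_{-\infty}^h\beta\lambda e^{\beta h'}\rho(h')\,dh'\le\lambda e^{\beta h}.$$

**Lemma 4.** *For each $Q\in I_K$ there is a real solution $\omega$ of (3), called the profile, such that on $J_K$*
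$$\omega>0,\qquad\omega'/\omega=1+O(1/K),\qquad|\omega(h)-\omega_0(h)|\le CK\delta\,\lambda e^{\beta h}.$$

*Proof.* Let $h\in[-2K,-K/2]$ and $S_t=h+W_t(0)-Qt$. Under $\mathbb P^0$ this process has generator $\partial^2-\nu\partial$, where $\nu=1/\beta-\beta\asymp K^{-5}$. Let $\sigma$ be its exit time from $(-2K,-K/2)$. The event $\{\sigma\le K^4\}\cap\mathcal G_\sigma$ has probability $1-O(e^{-cK^2})$. On this event we split $\lambda e^{\beta h}M_\beta(B_1)$ into three parts.

*The region $|y|>e^{-\sigma/d}$.* Put $s=s(y)=d\log(1/|y|)$. The point $y$ receives no drift after time $s$. On the $\mathcal F_s$-measurable event $\{s<\sigma\}\cap\mathcal G_s$,
$$e^{\beta(h+W_s(y))-\beta^2s}\le e^se^{\beta(S_s+K/100)}\le|y|^{-d}e^{-0.49\beta K}.$$
Apply (5) to the centred field and integrate over $0\le s(y)\le K^4$. This part has mean at most $C\lambda K^4e^{-0.49\beta K}\le e^{-K/3}$.

*The region $\delta<|z|\le1$.* By (6) and (7), its conditional mean given $\mathcal F_\sigma$ is at most $C\lambda e^{-0.49\beta K}\delta^{-d}\le e^{-K/3}$.

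*The region $|z|\le\delta$.* By (7), it contributes $(1+O(K\delta))\lambda e^{\beta S_\sigma}\hat M_\beta(B_\delta)$. Replacing $B_\delta$ by $B_1$ adds a term of conditional mean at most $e^{-K/3}$.

By (9) we conclude that
$$\rho(h)=\tilde\rho(h)+O(K\delta),\qquad\tilde\rho(h):=\mathbb E^0\rho(S_\sigma).$$
The function $\tilde\rho$ is harmonic for $S$, so $\tilde\rho(h)=p_1+p_2e^{\nu h}$ for some constants $p_1,p_2$. Extend it to $\mathbb R$ by this formula, and set
$$\omega(h)=\int_{-\infty}^h\beta\lambda e^{\beta h'}\tilde\rho(h')\,dh'=\lambda\big(p_1e^{\beta h}+\beta^2p_2e^{h/\beta}\big).$$
This solves (3).

On $[-2K,-K/2]$ the function $\tilde\rho$ is monotone with values in $(0,1]$, and its derivative varies by a factor of at most $2$. Hence $|\tilde\rho'(h)|\le8\tilde\rho(h)/K$ for $h\in J_K$. Since $|\tilde\rho'|$ is nondecreasing,
$$|\tilde\rho(h')-\tilde\rho(h)|\le8\tilde\rho(h)(h-h')/K\qquad(h\in J_K,\ h'\le h).$$
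Thus $\omega(h)=\lambda e^{\beta h}\tilde\rho(h)(1+O(1/K))$ on $J_K$, which gives the first two claims. In $\omega-\omega_0$, the range $h'\ge-2K$ contributes $O(K\delta\lambda e^{\beta h})$ and the rest contributes $O(\lambda e^{-2\beta K})$. This gives the third claim. ∎

### 3.3 Replacing the chaos by a stopped integral

For $\ell\in\{K,K+1\}$ define
$$\tau_\ell(x)=\inf\{t:W_t(x)-2t=-\ell\},$$
$$N_\ell(Q,\omega;A,\varphi)=\int_A\mathbf 1_{\tau_\ell(x)\le K^4}\,e^{\tau_\ell(x)}\,\omega\big(\varphi(x)-\ell-(Q-2)\tau_\ell(x)\big)\,dx.$$
The stopping times depend on neither the temperature nor $\varphi$.

**Proposition 5.** *Let $Q\in I_K$, let $\omega$ be its profile, and let $\ell\in\{K,K+1\}$. For every $K$-regular pair,*
$$F(Q;A,\varphi)=\mathbb Ee^{-N_\ell(Q,\omega;A,\varphi)}+O(e^{-\varepsilon K}).$$

*Proof.* Write $\tau=\tau_\ell$ and $h(x)=\varphi(x)-\ell-(Q-2)\tau(x)\le-0.9K$. Then
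$$e^{\tau(x)}e^{\beta h(x)}=e^{\beta\varphi(x)}E_x,\qquad E_x:=e^{\beta W_{\tau(x)}(x)-\beta^2\tau(x)}. \tag{10}$$
Under $\mathbb P^x$ the process $W_t(x)-2t$ has drift $-2(1-\beta)\le-cK^{-5}$. Hence $\mathbb P^x(\tau(x)>K^{12})\le e^{-cK^2}$, and $\tau(x)$ is almost surely finite. It follows that $\tilde{\mathbb P}^x=E_x\mathbb P$ is a probability measure, and that it agrees with $\mathbb P^x$ on $\mathcal F_{\tau(x)}$.

*Step 1: interpolation.* For $0<u\le1$ put $h_u=h+\beta^{-1}\log u$ and
$$Y_u=u\lambda\int_Ae^{\beta\varphi}dM_\beta+\int_Ae^{\tau}\big[\omega_0(h)-\omega_0(h_u)\big]dx.$$
We call the two terms the chaos part and the stopped part. Both are nonnegative. At the endpoints, $\mathbb Ee^{-Y_1}=F(Q;A,\varphi)$ and $Y_{0+}=\int_Ae^\tau\omega_0(h)\,dx$.

Since $\partial_u\omega_0(h_u)=\lambda e^{\beta h}\rho(h_u)$, formulas (5) and (10) give
$$-\frac d{du}\mathbb Ee^{-Y_u}=\lambda\int_Ae^{\beta\varphi(x)}\Big(\mathbb E^xe^{-Y_u}-\tilde{\mathbb E}^x\big[\rho(h_u(x))e^{-Y_u}\big]\Big)dx. \tag{11}$$

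*Step 2: comparison of the two rooted expectations.* Fix $x\in A$ at distance more than $\delta$ from the boundary of its cube. Put $\sigma=\tau(x)$ and use the coordinate $z$ of Section 3.1. We may work on $\mathcal G_\sigma$, at a cost $O(e^{-cK^2})$ under either measure. For $|z|\le2$ and $y\in A$ we then have
$$\eta(z):=\varphi(y)+W_\sigma(y)-Q\sigma\le-0.9K,\qquad\eta(0)=h(x).$$

The variable $Y_u$ is the mass of a measure dominated by $\lambda e^{\beta\varphi(y)}\big(M_\beta(dy)+E_y\,dy\big)$. On $|z|\le2$, the conditional mean of this dominating measure given $\mathcal F_\sigma$ is at most
$$2\lambda e^{-0.9\beta K}dz\ \text{ under }\tilde{\mathbb P}^x,\qquad2\lambda e^{-0.9\beta K}\max(1,|z|^{-2d})\,dz\ \text{ under }\mathbb P^x. \tag{12}$$
For $M_\beta$ this follows from (6) and (7). For $E_y$ with $\tau(y)\le\sigma$, the density in $z$ is $\lambda e^{\tau(y)-\sigma}e^{\beta h(y)}\le\lambda e^{-0.9\beta K}$. For $E_y$ with $\tau(y)>\sigma$, apply optional stopping to the exponential martingale of the centred field. Under $\mathbb P^x$ the drift multiplies that martingale by at most $e^{\beta^2C_\infty(z)}$.

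Let $Y^{\rm out}$ be the contribution of $|z|\ge2$ to $Y_u$. The first bound in (12) gives
$$\tilde{\mathbb E}^x\big[\rho(h_u(x))e^{-Y_u}\big]=\tilde{\mathbb E}^x\big[\rho(h_u(x))e^{-Y^{\rm out}}\big]+O(e^{-K/3}). \tag{13}$$

Under $\mathbb P^x$, the second bound shows that the annulus $\delta<|z|<2$ has conditional mean $O(e^{-K/3})$. It remains to treat $|z|\le\delta$.

With probability $1-O(K\delta)$, the process $W_t(x)-2t$ reaches $-\ell-K\delta$ before time $\sigma+1$, and $\mathcal G_{\sigma+1}$ holds. In that case $\tau(y)\le\sigma+1$ throughout $|z|\le\delta$. The stopped part of this ball is then at most $C\lambda e^{-0.9\beta K}$.

On the same ball, $|\eta(z)-h(x)|\le K\delta+e^{\varepsilon K}\delta^\alpha=O(e^{-9\varepsilon K})$. By (7), its chaos part is
$$\big(1+O(e^{-9\varepsilon K})\big)\lambda e^{\beta h_u(x)}\hat M_\beta(B_\delta).$$
Given $\mathcal F_\sigma$, the variable $Y^{\rm out}$ depends only on $\hat W$ in $\{|z|\ge2\}$, so it is independent of $\hat M_\beta(B_\delta)$. We factorize the conditional expectation, and then use (6) to replace $B_\delta$ by $B_1$ in the inner factor. This yields
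$$\mathbb E^xe^{-Y_u}=\mathbb E^x\big[\rho(h_u(x))e^{-Y^{\rm out}}\big]+O(e^{-9\varepsilon K}). \tag{14}$$

The main terms in (13) and (14) are equal. Indeed, the two measures agree on $\mathcal F_\sigma$, and the drift after time $\sigma$ is supported in $|z|\le1$.

The excluded points $x$ fill a fraction $O(\delta)$ of $A$, and there the bracket in (11) has modulus at most $1$. So (11) is $O(\lambda e^{-7\varepsilon K})$, uniformly in $u$. Therefore
$$F(Q;A,\varphi)=\mathbb Ee^{-Y_{0+}}+O(e^{-\varepsilon K}).$$

*Step 3: truncation.* Outside the second event in (8), any point with $\tau(x)>K^4$ has $W_t(x)-2t\in(-\ell,K)$ for all $t\le K^4$. By (10) and the confinement bound under $\mathbb P^x$, the points with this property contribute at most $\lambda e^{2\varepsilon K-cK^2}$ to the mean of $Y_{0+}$.

Points with $\tau(x)\le K^4$ have $h(x)\in J_K$. By Lemma 4 and (10), replacing $\omega_0$ by $\omega$ at these points costs $O(K\delta\lambda e^{2\varepsilon K})$ in $L^1$. Now apply (9). ∎

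### 3.4 Continuation to complex $Q$

By a *holomorphic functional* on a disc we mean a function $\tilde F(Q;A,\varphi)$ with the following properties.

* It is defined for $Q$ in the disc, $A$ a finite union of unit lattice cubes, and complex $\varphi$ with $|\operatorname{Re}\varphi|\le K/5$ and $|\operatorname{Im}\varphi|\le1/2$.
* It has modulus at most $1$.
* It is jointly holomorphic in $Q$ and in any parameters on which $\varphi$ depends affinely.

**Proposition 6.** *For large $K$ there is a holomorphic functional on $|Q-2|<3K^{-10}$ that differs from $F$ by at most $e^{-\varepsilon K/2}$, for all $Q\in I_K$ and all $K$-regular pairs.*

*Proof. Step 1: a two-parameter family.* Fix $Q^*\in I_K$, with profile $\omega^*$. For $\zeta=(\zeta_K,\zeta_{K+1})\in\mathbb C^2$, let $\omega_{Q,\zeta}$ be the solution of (3) with
$$\omega_{Q,\zeta}(-\ell)=e^{\zeta_\ell}\omega^*(-\ell),\qquad\ell=K,K+1.$$
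Explicitly, $\omega_{Q,\zeta}(s-K)=\omega^*(-K)e^{Qs/2}w(s)$, where
$$w(s)=\frac{w(0)\sinh\kappa(s+1)-w(-1)\sinh\kappa s}{\sinh\kappa},\qquad\kappa^2=\frac{Q^2}4-1,$$
$$w(0)=e^{\zeta_K},\qquad w(-1)=e^{\zeta_{K+1}+Q/2}\,\frac{\omega^*(-K-1)}{\omega^*(-K)}.$$
This expression is even in $\kappa$, so it is holomorphic in $Q$ at $Q=2$. This evenness is the source of the duality.

Let $|Q-2|<3K^{-10}$, $\|\zeta\|_\infty\le K^{-2}$, and $s\in\mathbb C$ with $|s|\le K$. Expanding the hyperbolic sines gives
$$\omega_{Q,\zeta}(s-K)=\omega^*(-K)\,e^s\big(1+ps+O(1/K)\big),\qquad p=1-\frac{e\,\omega^*(-K-1)}{\omega^*(-K)}. \tag{15}$$
By Lemma 4, $p=O(1/K)$. Comparing (15) for $\omega^*$ with Lemma 4 also gives $1+ps\ge c$ for real $|s|\le K/4$.

Hence $\operatorname{Re}\omega_{Q,\zeta}(h)>0$ when $\operatorname{Re}h\in J_K$ and $|\operatorname{Im}h|\le1$. It follows that $\mathbb Ee^{-N_\ell(Q,\omega_{Q,\zeta};A,\varphi)}$ is a holomorphic functional, and that it is holomorphic in $\zeta$ as well.

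*Step 2: normalization at two depths.* We solve the two equations
$$\Psi_\ell(Q,\zeta):=\mathbb Ee^{-N_\ell(Q,\omega_{Q,\zeta};\square,0)}=\tfrac12,\qquad\ell=K,K+1.$$
Put
$$R_\ell=\omega^*(-\ell)\int_\square\mathbf 1_{\tau_\ell\le K^4}e^{\tau_\ell}dx,\qquad L_\ell(\theta)=\mathbb E\exp(-e^\theta R_\ell).$$
We have $|Q-2|K^4=O(K^{-6})$, and by (15) the logarithmic derivative of $\omega_{Q,\zeta}$ is bounded near $-\ell$. Thus (9) gives
$$\Psi_\ell(Q,\zeta)=L_\ell(\zeta_\ell)+O(K^{-6}). \tag{16}$$

Proposition 5 at $Q^*$ with $\varphi=0$ now gives $L_\ell(0)=\frac12+O(K^{-6})$. With $\varphi=1$ we have $N_\ell\le3R_\ell$, so Proposition 5 and (4) give $L_\ell(\log3)\le\frac12-\frac{c_0}2$. By convexity of $r\mapsto\mathbb Ee^{-rR_\ell}$, it follows that $L_\ell'(0)\le-c_0/5$. Also $L_\ell''$ is bounded near $0$, because $|L_\ell|\le1$ for $|\operatorname{Im}\theta|\le1$.

On $\|\zeta\|_\infty\le K^{-2}/2$, Cauchy's estimate bounds the $\zeta$-gradient of the error in (16) by $CK^{-4}$. Therefore the map
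$$\zeta\mapsto\Big(\zeta_\ell-\frac{\Psi_\ell(Q,\zeta)-1/2}{L_\ell'(0)}\Big)_{\ell=K,K+1}$$
has Lipschitz constant $O(K^{-2})$ on this polydisc, and it moves $0$ by $O(K^{-6})$. It has a unique fixed point $\zeta(Q)$ there, which is holomorphic in $Q$. Our functional is $\mathbb Ee^{-N_K(Q,\omega_{Q,\zeta(Q)};A,\varphi)}$.

*Step 3: identification.* For real $Q\in I_K$, the true profile is $\omega_{Q,\zeta'}$ for some real $\zeta'$. Its logarithmic derivative is bounded by Lemma 4, so (16) holds at $\zeta'$. By Proposition 5,
$$\Psi_\ell(Q,\zeta')=\tfrac12+O(e^{-\varepsilon K}).$$
Monotonicity of $L_\ell$ first gives $\zeta'=O(K^{-6})$. The contraction property then gives $\zeta'-\zeta(Q)=O(e^{-\varepsilon K})$.

By Cauchy's estimate, replacing $\zeta'$ by $\zeta(Q)$ changes $\mathbb Ee^{-N_K}$ by $O(K^2e^{-\varepsilon K})$. Proposition 5 finishes the proof. ∎

### 3.5 Away from the critical point

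Here a deterministic cutoff is enough.

**Proposition 7.** *For large $K$ and each $Q_0\in[2+K^{-10},2+b_0]$, there is a holomorphic functional on $|Q-Q_0|<K^{-30}$ that differs from $F$ by at most $e^{-\varepsilon K/2}$, for all real $Q$ in this disc and all $K$-regular pairs.*

*Proof.* For one unit cube, let $\Delta_j$ be the increment of $\int e^{\beta\varphi+\beta W_t-\beta^2t}dx$ between the integer times $j$ and $j+1$. Divide the cube into $O(e^j)$ equal cubes of side between $e^{-j/d}$ and $2e^{-j/d}$. They fall into $2^d$ classes, within each of which the increments are centred and independent given $\mathcal F_j$.

For such variables and $1\le p\le2$, one has $\mathbb E|\sum U_i|^p\le2\sum\mathbb E|U_i|^p$ [26]. With $p=1/\beta$, Jensen's inequality gives
$$\mathbb E|\Delta_j|^p\le Ce^{\varepsilon K}e^{j(1-p+\beta^2(p^2-p))}=Ce^{\varepsilon K}e^{-(Q-2)j}.$$
Take $t=K^{12}$ and set
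$$\mathcal N(\beta;A,\varphi)=\int_A\mathbf 1_{|W_t(x)|\le4t}\,e^{\beta\varphi+\beta W_t-\beta^2t}dx.$$
The indicator removes a fraction at most $2e^{-t}$ of the mean. Since $(Q-2)t\ge K^2/2$, summing over $j\ge t$ and over the cubes of $A$ gives $F=\mathbb Ee^{-\lambda\mathcal N}+O(e^{-K})$.

On the complex disc, $\beta(Q)$ is holomorphic and lies within $CK^{-25}$ of $\beta_0=\beta(Q_0)$. So the integrand of $\mathcal N$ differs from its value at $\beta_0$ by a factor $1+O(K^{-13})$. For $|\zeta|\le K^{-2}$, it follows that $\mathbb E\exp(-e^\zeta\lambda(\beta_0)\mathcal N)$ is a holomorphic functional. At $(\square,0)$ it satisfies (16), with $R=\lambda(\beta_0)\mathcal N(\beta_0;\square,0)$, and it does so also for every real $\zeta$.

Steps 2 and 3 of Proposition 6 now apply with a single unknown, whose true value is $\zeta'=\log(\lambda(\beta)/\lambda(\beta_0))$. ∎

## 4 Other fields: proof of Theorem 1

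We prove the theorem with $\Lambda(\beta)=\lambda(\beta)e^{-\beta^2g_0(0)/2}$. The explicit choice for $d=1$ is justified in Section 5.1.

Let $\alpha$ be a common Hölder exponent of the data. Constants may now depend on the model. By Appendix B, (1) holds for $f_\xi$, uniformly over $\|\xi\|_\infty\le b$ and $2<Q\le2+b$, if $b\le b_0$ is small.

### 4.1 Reduction to the reference field

Write the covariance of $X$ as $C_\infty(x-y)+g_1(x,y)$, with $g_1$ tame. For large $n$ put $r=e^{-\theta n}$, where $\theta>0$ is small. Let $D^{(n)}$ be the union of the open grid cubes of side $e^{-n/d}$ that lie in $D_{2r}$. It contains $D_{3r}$ up to a null set.

Define $\Phi^{(n)}$ like $\Phi$, but integrating only over $D^{(n)}$. From (1) and the inequality $1-e^{-a}\le a^q$,
$$0\le\Phi^{(n)}-\Phi\le C(1+\lambda e^{|v|})e^{-cn}. \tag{17}$$

Let $\chi$ be a smooth radial mollifier at scale $e^{-n/(2d)}$. The kernel $C_n-\chi*\chi*C_n$ is positive definite, since its Fourier transform is $(1-\hat\chi^2)\hat C_n$. Let $G_n$ be the sum of $\chi*X$ and an independent Gaussian field with this kernel. On $D^{(n)}$ its covariance is
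$$C_n+(\chi\otimes\chi)*g_1+\chi*\chi*(C_\infty-C_n)=C_n+g_1+O(e^{-cn}).$$
Indeed, mollification changes $g_1$ by $O(r^{-C}e^{-\alpha n/(2d)})$, which is exponentially small for small $\theta$. The last term is at most $\|\chi\|_\infty\|C_\infty-C_n\|_{L^1}\le Ce^{-n/2}$.

Take $W$ independent of $G_n$. The covariance of $G_n(x)+W_\infty(e^{n/d}x)$ then differs from that of $X$ by at most $\epsilon_n=Ce^{-cn}$.

We use Kahane's inequality [19, 20]: if $Z$ is the integral of a fixed nonnegative weight against a mean-one chaos, then $\mathbb Ee^{-Z}$ is nondecreasing under pointwise increase of the covariance. Adding the constant $\epsilon_n$ to a covariance multiplies $Z$ by $e^{\beta\sqrt{\epsilon_n}N-\beta^2\epsilon_n/2}$, with $N$ an independent standard normal.

Now $\mathbb EG_n(x)^2=2n+g(x,x)-g_0(0)+O(\epsilon_n)$, and rescaling space by $e^{n/d}$ produces a factor $e^{-n}$. The deterministic factors thus combine into $\lambda e^{-\beta Qn+O(\epsilon_n)}$. Put
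$$A_n=e^{n/d}D^{(n)},\qquad\varphi_n(x)=v-Qn+(f_\xi+G_n)(e^{-n/d}x).$$
Kahane's inequality, applied in both directions, gives
$$\Phi^{(n)}=\mathbb EF(Q;A_n,\varphi_n)+O(e^{-cn}),\qquad\Phi^{(n)}\le\mathbb EF(Q;A_n,\varphi_n-|N|-1). \tag{18}$$
The function $\varphi_n$ is affine in $(Q,\xi,v)$ and has no other dependence on $\beta$.

The variance of $G_n$ is $O(n)$, and its first and second derivatives have variance at most $e^{Cn}$. Dudley's bound gives $\mathbb E\sup|G_n|\le Cn$ and $\mathbb E\sup|\nabla G_n|\le e^{Cn}$. By Gaussian concentration, there are a constant $a\ge2$ and an event $\mathcal E_n$ of probability $1-O(e^{-n})$ on which $|\varphi_n-v|\le an$ and $\varphi_n$ has Hölder constant at most $e^{an}$ on each cube. This event does not depend on $(Q,\xi,v)$.

### 4.2 Smoothness

Choose $n=\lfloor\varepsilon K/(2a)\rfloor$ and restrict to $|v|\le c_1K$, with $c_1$ small. On $\mathcal E_n$ the pair $(A_n,\varphi_n)$ is $K$-regular. For $Q\ge2+K^{-10}/2$ we have $\lambda\le CK^5$, so (17) and (18) give
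$$\Phi=\mathbb E\big[\mathbf 1_{\mathcal E_n}F(Q;A_n,\varphi_n)\big]+O(e^{-cK}). \tag{19}$$

Substitute the functional of Proposition 6 for $F$ in this expectation, and call the result $\Phi_K$. It is holomorphic and bounded by $1$ for $|Q-2|<3K^{-10}$ and $(\xi,v)$ within $K^{-30}$ of their real range. For $Q\in I_K$ and real $(\xi,v)$, it approximates $\Phi$ to $O(e^{-cK})$.

This approximation extends down to $Q=2$. Fix real $(\xi,v)$. The difference $\Phi_{K+1}-\Phi_K$ is bounded by $2$ on $|Q-2|<\frac52K^{-10}$, and it is $O(e^{-cK})$ on the segment $2+[\frac12,\frac32]K^{-10}$. By the two-constants theorem it is $O(e^{-c'K})$ on $|Q-2|\le2K^{-10}$.

Every $Q\in(2,2+2K^{-10}]$ belongs to $I_{K'}$ for some $K'\ge K$. Summing the differences from $K$ to $K'$ gives
$$|\Phi-\Phi_K|\le Ce^{-c'K}\qquad(2<Q\le2+2K^{-10}).$$
For larger $Q$, use Proposition 7 in (19).

Fix $v_0$, and let
$$U=(2,2+b)\times(-b,b)^m\times(v_0-1,v_0+1),\qquad K_0=C(1+|v_0|).$$
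We have shown the following. For every point of $U$ and every integer $K\ge K_0$, there is a holomorphic function on the polydisc of radius $K^{-30}$ about that point. It is bounded by $1$, and it is within $Ce^{-cK}$ of $\Phi$ at the points of $U$ in the polydisc.

Given $j\ge1$ and $0<s\le1$, take $K=\lceil K_0+(j/c)\log(1/s)\rceil$, and use the Taylor polynomial of this function of degree less than $j$. On the intersection of $U$ with the ball of radius $s$, the function $\Phi$ is then within
$$C_j(sK^{30})^j+Cs^j\le C_j'K_0^{30j}s^{j-1/2}$$
of a polynomial of degree less than $j$. When $sK^{30}>1/2$, the zero polynomial already achieves this.

By Campanato's characterization of Hölder spaces [27], such approximation on all balls implies $\Phi\in C^{j-1,1/2}(\overline U)$, with norm $O_j(K_0^{30j})$. Hence $\Phi$ is smooth up to $Q=2$, and each of its derivatives grows at most polynomially in $v$.

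### 4.3 Tails

Let $v\to+\infty$, and use the inequality in (18) with $n=\lceil\sqrt v\rceil$. By Gaussian concentration, $\varphi_n-|N|-1\ge0$ outside an event of probability $O(e^{-cv^{3/2}})$. The set $A_n$ contains $ce^n$ unit cubes at mutual distance at least $1$, so $F(Q;A_n,0)\le2^{-ce^n}$. Hence $\Phi=O(e^{-cv^{3/2}})$.

Let $v\to-\infty$. Condition (1) bounds $\mathbb EZ_\beta(f_\xi)^q$, so $1-\Phi\le C(\lambda e^{\beta v})^q$. By (4), this is $O(e^{-c|v|})$ when $Q-2\ge e^{-|v|/2}$. The polynomial bound on $\partial_Q\Phi$ extends the estimate to smaller $Q$.

For the derivatives, apply the interpolation inequality $\|u\|_{C^j}\le C\|u\|_\infty^{1/2}\|u\|_{C^{2j}}^{1/2}$ on $U$, with $u=\Phi$ or $u=1-\Phi$. ∎

## 5 The circle, and consequences for freezing

### 5.1 Normalization in one dimension

We use the following theorem of Chhaibi and Najnudel [9, Theorem 2.1 and Corollary 2.5]. On the circle, for $\beta<1$, let $\mathsf m=\mu_\beta/Z_\beta(0)$.

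* The Verblunsky coefficients $\gamma_0,\gamma_1,\dots$ of $\mathsf m$ are independent and rotation invariant, and $|\gamma_j|^2$ has law $\mathrm{Beta}(1,(j+1)/\beta^2)$.
* The total mass is given by
$$\frac{Z_\beta(0)}{2\pi}=\prod_{j\ge0}\frac{1-\beta^2/(j+1)}{1-|\gamma_j|^2}\overset{\rm law}{=}\frac{\mathbf e^{-\beta^2}}{\Gamma(1-\beta^2)}. \tag{20}$$

The last identity is the Fyodorov–Bouchaud formula, first proved in [7]. For $f=0$ it gives
$$\mathbb Ev_\beta=-\gamma_{\rm E}Q-\beta^{-1}\log\frac{2\pi\Lambda(\beta)}{\Gamma(1-\beta^2)},$$
where $\gamma_{\rm E}$ is Euler's constant. The left side is smooth in $Q$ by Section 4. Thus $\Lambda=e^{\beta S(Q)}\Gamma(1-\beta^2)/2\pi$ with $S$ smooth. Shifting $v$ by $S(Q)$ proves the last assertion of Theorem 1.

### 5.2 Proof of Theorem 2

Weight the disorder by $Z_\beta(0)^{-s/\beta}$. By (20), the $\gamma_j$ remain independent and rotation invariant, and $|\gamma_j|^2$ acquires the density
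$$b_j(1-u)^{b_j-1},\qquad b_j=(j+1)/\beta^2+s/\beta.$$
Write $\mathbb E_{\beta,s}$ for expectation under this law, which makes sense for every $\beta>0$. Then (2) equals
$$\Gamma(1+s/\beta)\,\Gamma(1+s\beta)\;\mathbb E_{\beta,s}\big[\mathsf m(Oe^{\beta f})\,\mathsf m(e^{\beta f})^{-1-s/\beta}\big]. \tag{21}$$

Let $\beta$ range over a small complex neighbourhood of any $\beta_0>0$. Then $\operatorname{Re}e^{\beta f}\ge c$. The Fourier sums of order $N$ of $e^{\beta f}$ and $Oe^{\beta f}$ converge uniformly, with error $O(e^{-cN})$.

Insert these sums in (21), for large $N$. The integrand then depends only on $\gamma_0,\dots,\gamma_{N-1}$, because these determine the first $N$ moments of $\mathsf m$. Integrating against the complex densities $b_j(1-u)^{b_j-1}$ gives a holomorphic function $H_N(\beta)$. Each density has integral $1$ and total variation $|b_j|/\operatorname{Re}b_j$, so
$$|H_{N+1}-H_N|\le Ce^{-cN}\prod_{j\le N}\frac{|b_j|}{\operatorname{Re}b_j}.$$
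On a small enough neighbourhood every factor is at most $e^{c/2}$, and $H_N$ converges uniformly.

Hence (21) is real-analytic on $(0,\infty)$. By Theorem 1, its Taylor series in $\log\beta$ at $\beta=1$ is even. It is therefore invariant under $\beta\to1/\beta$. ∎

### 5.3 Proof of Theorem 3

We first check continuity at $\beta=1$. Since $g$ is smooth, $\mu_\beta/(1-\beta)\to\mu_1$ in probability on compact subsets of $D$ [15, Theorem 3.1]. Apply the tail bounds of Theorem 1 with $f_1=-\log\operatorname{dist}(\cdot,D^c)$. They show that $\log(\Lambda Z_\beta(f))$ and $\log(\Lambda Z_\beta(f+bf_1))$ are tight as $\beta\uparrow1$. So no mass escapes to the boundary, $\int e^fd\mu_1\in(0,\infty)$, and Gibbs averages of bounded continuous functions converge in probability.

By linearity we may take $O_1,\dots,O_n$ real. Put
$$O_\xi=\sum\xi_iO_i,\qquad\mathcal H_\beta(\xi)=\beta^{-1}\mathbb E\log\langle e^{\beta O_\xi}\rangle_\beta .$$
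For $\beta<1$, take $f_i=O_i$ in Theorem 1. Frullani's integral gives
$$\mathcal H_\beta(\xi)=\int_{\mathbb R}\big[\Phi(Q,0,v)-\Phi(Q,\xi,v)\big]dv=:\mathcal H(Q,\xi).$$
The function $\mathcal H$ is smooth, and by continuity $\mathcal H_1=\mathcal H(2,\cdot)$.

For $\beta>1$, write $w_i=u_i/\sum_ju_j$, where $(u_i)$ is a Poisson process of intensity $u^{-1-T}du$. By the mapping theorem, conditionally on the field,
$$\sum_iu_ie^{\beta O_\xi(x_i)}\overset{\rm law}{=}\langle e^{O_\xi}\rangle_1^{\,\beta}\sum_iu_i .$$
Since $\log\sum u_i$ is integrable, $\mathcal H_\beta=\mathcal H(2,\cdot)$ for all $\beta\ge1$.

Differentiate once in each $\xi_i$ at $0$. The mean joint Gibbs cumulant of $O_1,\dots,O_n$ is $T^{n-1}S(Q)$ for $\beta\le1$ and $T^{n-1}S(2)$ for $\beta\ge1$, with $S$ smooth. This cumulant equals $(-1)^{n-1}(n-1)!\prod_i\langle O_i\rangle_\beta$ plus an $(n-1)$-replica observable. Induction on $n$ proves the formulas in (i). The $C^1$ property follows because $dQ/d\beta=0$ at $\beta=1$.

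For $n\le2$, the left derivative at $\beta=1$ is $-S_1(2)$, and the frozen-phase value is $S_0(2)+TS_1(2)$. This proves (ii).

For (iii), use the standard identities (see [9, Section 2.4])
$$\langle e^{-ix}\rangle_\beta=\gamma_0,\qquad\langle e^{-2ix}\rangle_\beta=\gamma_0^2+\gamma_1(1-|\gamma_0|^2).$$
For $\beta<1$, independence and rotation invariance show that the required mean is
$$\mathbb E|\gamma_1|^2\;\mathbb E(1-|\gamma_0|^2)^2=\frac1{1+2T^2}\cdot\frac{T^2}{T^2+2}=\frac1{2Q^2+1}.$$

For $T\le1$, part (i) shows that the mean is a polynomial in $T$ of degree at most $2$, with value $1/9$ and derivative $0$ at $T=1$. As $T\to0$ the Gibbs measure reduces to a single atom, for which the observable vanishes. The polynomial is therefore $T(2-T)/9$. ∎

## 6 Discussion and conclusions

In [1] duality appears as the transposition of Young diagrams. Near the transition it has a more general origin: the fine scales act on the coarse ones through solutions of (3), an equation that contains $Q$ and not $\beta$. One-replica quantities are functions of $Q$ alone, and this is why the FDC gives the right answer for the position of the minimum. Correlations of several replicas also contain explicit powers of $T$. From three replicas on, these can combine into a self-dual expression that does not freeze.

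Theorem 1 also describes the dual chaos of [28]. For $\beta>1$, this is a stable random measure of index $\beta^{-2}$ directed by $\mu_{1/\beta}$. Suitably normalized, it has Laplace functional $\Phi(Q,\cdot)$ by construction. The theorem says that this functional joins the subcritical one at $\beta=1$ with all derivatives matching. For the frozen phase, the example in Theorem 3(iii) shows that the matching can stop at the first derivative.

We have not proved that an analytic continuation exists outside the setting of Theorem 2. Our discs shrink as the stopping depth grows, so the method gives smoothness but not convergence of the Taylor series. Whether $\Phi$ extends holomorphically to $Q<2$ in general is left open.

## Appendix A: Gaussian estimates

For an integer $j\ge0$, consider
$$U_j(s,z)=W_{j+s}(x+e^{-j/d}z)-W_j(x),\qquad0\le s\le1,\ |z|\le2.$$
Since $k$ is smooth and even, $U_j$ and $\nabla_zU_j$ have bounded variances. Their mean square increments are at most $C(|s-s'|+|z-z'|)$. Both bounds are uniform in $j$. By Dudley's bound, the suprema of $|U_j|$ and $|\nabla_zU_j|$ have bounded means.

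The Borell–TIS inequality gives $\mathbb P(\sup|\nabla_zU_j|>K/200)\le Ce^{-cK^2}$. The drift under $\mathbb P^x$ changes $\nabla_zU_j$ by $O(1)$. Summing over $j\le t$ proves the first bound in (8).

For the second bound, cover $A$ by $Ce^{\varepsilon K+j}$ balls of radius $e^{-j/d}$. The supremum of $W$ over one ball and over $t\in[j,j+1]$ has mean at most $C$, and the maximal variance is $2(j+1)$. It therefore exceeds $2j+K$ with probability at most
$$\exp\Big(-\frac{(2j+K-C)^2}{4(j+1)}\Big)\le C'e^{-j-K}.$$
Summing over the balls and over $j\le K^4$ gives $O(K^4e^{\varepsilon K-K})$, which is at most $e^{-K/2}$ for large $K$.

## Appendix B: The non-binding condition

*Stability.* On $D_{r/2}\setminus D_r$ we have $e^{\beta f_\xi}\le(r/2)^{-C\|\xi\|_\infty}e^{\beta f}$. Apply (1) to these dyadic layers and use subadditivity of $u\mapsto u^q$. This gives (1) for $f_\xi$, with exponent $c/2$, when $\xi$ is small.

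*No charges.* If $|D\setminus D_r|\le Cr$, and $f$ and $g(x,x)$ are bounded above, then (1) holds with $q=1$. This covers Lipschitz domains. It also covers the circle, where $g=-2\log\frac{\sin((x-y)/2)}{(x-y)/2}$ is tame and vanishes on the diagonal.

*Charges.* Let $g$ be bounded. On $D\cap(x_i+B_r)$ the covariance is at least $2d\log(1/r)-C$. Compare with a spatially constant field, using Kahane's inequality for the concave function $u^q$. Uniformly in $\beta<1$,
$$\mathbb E\,\mu_\beta\big(D\cap(x_i+B_r)\big)^q\le Cr^{dq\beta(Q-q\beta)}.$$
The weighted mass of a dyadic annulus of radius $r$ therefore has $q$-th moment $O(r^{q\beta(\bar a_i+dQ-dq\beta)})$. If $\bar a_i>-2d$ and $q$ is small, this exponent is bounded below by a positive constant for $\beta\in[\frac12,1)$.

Summing over annuli, the balls of radius $r^{1/(4d)}$ about the charges contribute $O(r^c)$ to (1). Outside these balls $e^{\beta f}\le Cr^{-1/2}$, so the rest of $D\setminus D_r$ has mean mass $O(r^{1/2})$. This proves (1).
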